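# Inference on high-dimensional mean vectors under general covariance models: a sharp entropy threshold for oracle average power

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large a covariance model can be before an unknown covariance matrix costs power in a test for a $p$-dimensional mean vector. We let $n\to\infty$ and $p/n\to\infty$, and we average power over Mahalanobis ellipsoids. For Gaussian data, consider models with at most $e^H$ members whose eigenvalues lie in $[1,\kappa]$, where $2\le\kappa\le\infty$. We prove that the local power of the known-covariance $\chi^2$ test is attainable on every such model if and only if $H\min\{\kappa,(p/n)^{1/2}\}=o(np)$. In particular, $H=o\{(n^3p)^{1/2}\}$ suffices whatever the number and strength of the spikes. The tests keep their level in finite samples under symmetry. Sufficiency extends to models approximated by finite ones and to a class of non-Gaussian distributions. For Gaussian data, unrestricted eigenvalues and $H=o(np)$, the noncentrality needed for detection in the least favourable model is of order $p^{1/2}+H/n^{3/2}$. Finally, we give applications to sparse network models, confidence regions and multi-sample problems.

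**Keywords** Adaptive test · Data transformation · Large p small n · Metric entropy · Sign-change test · Spiked model

## 1 Introduction

Let $x_1,\ldots,x_n$ be independent observations on a $p$-variate population with unknown mean vector $\mu$ and unknown positive-definite covariance matrix $\Sigma$. Write $X=[x_1,\ldots,x_n]$ and $\bar x=\sum_l x_l/n$, and let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $\Sigma$. We study the test of

$$H_0:\mu=0\quad\text{vs.}\quad H_1:\mu\ne0 \tag{1}$$

at a fixed level $\alpha\in(0,1)$. **All limits are taken as $n\to\infty$ and $p/n\to\infty$.** Parameters and models may vary with $n$.

Let $\delta=n\mu^T\Sigma^{-1}\mu$. If $\Sigma$ were known, one would reject $H_0$ when $n\bar x^T\Sigma^{-1}\bar x$ exceeds the upper $\alpha$ point of $\chi^2_p$. We call this the oracle test $\varphi_*$. For Gaussian data it has the best average power on each ellipsoid of constant $\delta$ (Wald 1943), and its power is

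$$\Phi\{\delta/(2p)^{1/2}-z_\alpha\}+o(1), \tag{2}$$

where $\Phi$ is the standard normal c.d.f. and $\Phi(-z_\alpha)=\alpha$.

For unknown $\Sigma$, Bai and Saranadasa (1996) used $\|\bar x\|^2$, whose null variance is inflated by large eigenvalues. Aoshima and Yata (2018) introduced the strongly spiked eigenvalue (SSE) model, in which $\liminf\lambda_1^2/\mathrm{tr}(\Sigma^2)>0$. They removed the leading eigenvectors by a data transformation. Ishii et al. (2019) developed this method for (1), assuming a fixed number $k$ of separated spikes and

$$\lambda_1^2=o\Big(n\sum_{j>k}\lambda_j^2\Big). \tag{3}$$

Wang and Xu (2018) studied related projection tests. Wang (2027) attained the known-covariance power for $o(n^{1/2})$ spikes of any size over a well-conditioned background, against shifts orthogonal to the spikes. Spectral shrinkage for $p$ comparable with $n$ was studied by Li et al. (2020) and Robinson and Latimer (2025). These methods act through the sample eigenvectors, of which at most $n$ have nonzero eigenvalues.

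**Remark 1** Ishii et al. (2019) attribute strong spikes to gene networks, and they simulate a network by a block $(I+11^T)/2$ of $\Sigma$. There may be many more networks than observations. As a toy example, let $n\approx p^{1/2}$. Take one block of size about $p^{2/3}$, and divide the other variables into blocks of size about $p^{1/4}$, with unknown membership. This is an SSE model. Even after the $n$ largest eigenvalues are removed, the squares of the others sum to order $p^{5/4}$. The power formula of Ishii et al. (2019) therefore requires $n\|\mu\|^2$ to be at least of order $p^{5/8}$. In a typical direction, the oracle needs only $p^{1/2}$.

To close such a gap, one can use the structure of $\Sigma$. This has been done for particular models. Li et al. (2017) matched the oracle for a bandable Cholesky factor, assuming bounded eigenvalues and a known order of the variables. Yang et al. (2024) treated precision matrices that are linear combinations of given matrices.

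In this paper, we ask how much structure is enough, whatever its form. Consider Gaussian models with at most $e^H$ covariance matrices and eigenvalues in $[1,\kappa]$, where $2\le\kappa\le\infty$. We prove that (2) is attainable as the local average power on every such model if and only if

$$H\min\{\kappa,(p/n)^{1/2}\}=o(np). \tag{4}$$

Thus stronger spikes reduce the admissible entropy only until $\kappa$ reaches $(p/n)^{1/2}$. Beyond that point the threshold is $(n^3p)^{1/2}$, and no eigenvalue condition is needed. The example in Remark 1 lies below this threshold.

The main step is a nuclear-norm inequality for the $n\times n$ dual matrix of the data transformed by a maximum likelihood fit. It is a matrix version of the resolvability bounds of Barron and Cover (1991). We then cap the extreme eigenvalues of the dual matrix and calibrate by sign changes. Wang (2027) used these two devices for untransformed data. The lower bounds use random coding (Han and Verdú 1993) and the broken sample problem (Bai and Hsing 2005; Jiao et al. 2025).

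Our power statements leave out a vanishing fraction of the directions of $\mu$, and we show that some directions must be left out. They therefore complement results that hold for every shift orthogonal to a few spikes. The fits use a search over the model, and we make no claim about computing time.

Section 2 gives the tests and their size and power. Section 3 proves that (4) is sharp. Section 4 contains applications, and Sect. 5 treats multi-sample problems. Lemmas are in Appendix 1 and the remaining proofs are in Appendix 2.

## 2 One-sample tests by a fitted data transformation

In this section, we transform the data by a matrix selected from a model and construct three tests.

### 2.1 Assumptions

Let $x_l=\mu+Cz_l$, where $C$ is a $p\times p$ matrix with $CC^T=\Sigma$, and let $Z=[z_1,\ldots,z_n]$. We use the following assumptions where stated.

**(A-i)** The entries of $Z$ are i.i.d. from a fixed distribution that is symmetric about zero and sub-Gaussian, with variance one and a bounded density.

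**(A-ii)** That distribution is the convolution of some distribution with a nondegenerate centred normal distribution.

Both hold for Gaussian data.

Let $P_{\delta,\Sigma}$ be the law of $X$ when $\mu=(\delta/n)^{1/2}Cv$ and $v$ is uniform on the unit sphere. Write $E_{\delta,\Sigma}$ for the expectation. The *average power* of a test $\varphi$ is $E_{\delta,\Sigma}(\varphi)$, and $\delta=0$ gives its size.

A *dictionary* is a nonrandom finite set $\mathcal B$ of positive-definite matrices. It need not contain $\Sigma$. Define

$$D(\Sigma,B)=\tfrac12\{\mathrm{tr}(B^{-1}\Sigma)-p-\log\det(B^{-1}\Sigma)\},\qquad R=\log|\mathcal B|+n\min_{B\in\mathcal B}D(\Sigma,B).$$

We consider two alternative conditions.

**(A-iii)** $R=o\{(n^3p)^{1/2}\}$.

**(A-iv)** The eigenvalues of $\Sigma$ and of all $B\in\mathcal B$ lie in $[1,\kappa]$, and $\kappa R=o(np)$.

**Remark 2** Let $\mathcal B=\{I_p\}$, and let $\Sigma$ be $I_p$ plus a fixed number of diverging spikes. Then $R\asymp n\lambda_1$, so (A-iii) is exactly (3).

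### 2.2 Data transformation

Let

$$\hat B=\mathop{\rm argmin}_{B\in\mathcal B}\{\mathrm{tr}(X^TB^{-1}X)+n\log\det B\}.$$

Let $\hat B_j$ be the same estimator computed from the $n-1$ observations other than $x_j$. Ties are always broken by a fixed ordering of $\mathcal B$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms.

We do not need $\hat B$ to be close to $\Sigma$. It is enough to recover the dual matrix $X^T\Sigma^{-1}X$.

**Proposition 1** *Assume (A-i) and $H_0$. There is a constant $c$, depending only on the distribution in (A-i), with the following properties.*

(i) *For every $\Sigma$ and $\mathcal B$,*
$$E\big\|X^T\hat B^{-1}X-X^T\Sigma^{-1}X-\{\log\det(\hat B^{-1}\Sigma)\}I_n\big\|_1\le c(R+n^2).$$

(ii) *If the eigenvalues of $\Sigma$ and of all $B\in\mathcal B$ lie in $[1,\kappa]$, then*
$$E\sum_{l\ne j}\{x_l^T(\hat B_j^{-1}-\Sigma^{-1})x_j\}^2\le c\kappa nR.$$

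The eigenvalues of $X^T\Sigma^{-1}X$ are spread on the scale $(np)^{1/2}$. Under (A-iii), the error matrix in (i) has only $o_P(n)$ eigenvalues as large as this. We suppress their effect by winsorizing.

### 2.3 New test procedures and their asymptotic properties

Let $G$ be a symmetric matrix with eigenvalues $\gamma_1\le\cdots\le\gamma_n$. Put

$$m=\frac{\gamma_{\lceil n/4\rceil}+\gamma_{\lceil 3n/4\rceil}}2,\qquad s=\gamma_{\lceil 3n/4\rceil}-\gamma_{\lceil n/4\rceil},\qquad \psi(x)=\max\Big[-2,\min\Big\{2,\frac{x-m}s\Big\}\Big].$$

The matrix $\psi(G)$ is obtained by applying $\psi$ to the eigenvalues, and it is taken to be zero if $s=0$. It is unchanged when $G$ is replaced by $aG+bI_n$ with $a>0$.

For an $n\times n$ matrix $N$ and $\varepsilon\in\{-1,1\}^n$, let

$$T(N,\varepsilon)=n^{-1/2}\sum_{l\ne j}N_{lj}\varepsilon_l\varepsilon_j .$$

With $1_n=(1,\ldots,1)^T$, we test (1) by

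$$\text{rejecting }H_0\iff 2^{-n}\#\{\varepsilon:T(N,\varepsilon)\ge T(N,1_n)\}\le\alpha. \tag{5}$$

The winsorized test $\varphi_W$ uses $N=\psi(X^T\hat B^{-1}X)$. The leave-one-out test $\varphi_L$ uses $N_{lj}=x_l^T\hat B_j^{-1}x_j$.

**Theorem 1** *Assume (A-i). Let $\varphi=\varphi_W$ and assume (A-iii), or let $\varphi=\varphi_L$ and assume (A-iv). Then $P(\varphi\ne\varphi_*)\to0$ under $H_0$ and under every contiguous sequence of alternatives. If (A-ii) also holds and $\delta=O(p^{1/2})$, then $P_{\delta,\Sigma}$ is such a sequence, and*

$$\text{Size}=\alpha+o(1),\qquad\text{Average power}=\Phi\{\delta/(2p)^{1/2}-z_\alpha\}+o(1).$$

**Remark 3** In the last case, Markov's inequality gives (2) at each fixed $\mu$ on the ellipsoid, outside a set of directions of probability $o(1)$. Under (A-ii), contiguity also holds for $\mu$ uniform on a Euclidean sphere with $n\|\mu\|^2=O(\lambda_pp^{1/2})$.

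### 2.4 A test procedure for all signal strengths

A large mean vector can influence $\hat B$. To prevent this, we use a fit that depends only on the column space of $X$:

$$\tilde B=\mathop{\rm argmin}_{B\in\mathcal B}\{p\log\det(X^TB^{-1}X)+n\log\det B\}.$$

This maximizes the matrix angular Gaussian likelihood of Chikuse (1990). Let $\varphi_S$ be the test (5) with $N=\psi(X^T\tilde B^{-1}X)$.

**Theorem 2** *Assume that the data are Gaussian.*

(i) *If $R=o(np)$ and $\delta/(p^{1/2}+R/n^{3/2})\to\infty$, then $E_{\delta,\Sigma}(\varphi_S)\to1$.*

(ii) *Under (A-iii), $\sup_{\delta\ge0}P_{\delta,\Sigma}(\varphi_S\ne\varphi_*)\to0$.*

A poor choice of dictionary cannot inflate the size of these tests.

**Proposition 2** *Suppose that the $x_l$ are independent and each is symmetric about zero. Then $\varphi_W$, $\varphi_L$ and $\varphi_S$ reject with probability at most $\alpha$, for all $n$, $p$ and $\mathcal B$.*

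## 3 Limits of adaptation

In this section, the data are Gaussian. A *model* $\mathcal F$ is a set of covariance matrices. A test is *valid on* $\mathcal F$ if $\sup_{\Sigma\in\mathcal F}E_{0,\Sigma}(\varphi)\le\alpha+o(1)$. Tests may depend on $\mathcal F$ and are otherwise unrestricted.

### 3.1 The entropy threshold

We call $\mathcal F$ *adaptive* if some test satisfies, for every fixed $h>0$,

$$\sup_{\Sigma\in\mathcal F}\ \sup_{0\le\delta\le hp^{1/2}}\big|E_{\delta,\Sigma}(\varphi)-\Phi\{\delta/(2p)^{1/2}-z_\alpha\}\big|\to0.$$

The following is our main result.

**Theorem 3** *Let $H\ge0$ and $2\le\kappa\le\infty$, both possibly depending on $n$. Every model with at most $e^H$ members and all eigenvalues in $[1,\kappa]$ is adaptive if and only if*

$$H\min\{\kappa,(p/n)^{1/2}\}=o(np).$$

After a change of scale, the case $\kappa=\infty$ covers all finite models.

### 3.2 Power beyond the threshold

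**Theorem 4** *Let $H=o(np)$. There is a model $\mathcal F$ with at most $e^H$ members, each equal to $I_p$ plus a positive-semidefinite matrix of rank at most $2n$, with the following property. For every test valid on $\mathcal F$ and every sequence $\delta$,*

$$\min_{\Sigma\in\mathcal F}E_{\delta,\Sigma}(\varphi)\le\Phi\Big\{\frac{\delta}{(2p+2H^2/n^3)^{1/2}}-z_\alpha\Big\}+o(1).$$

Together with Theorem 2(i), this shows that the detection boundary of the least favourable model is $\delta\asymp p^{1/2}+H/n^{3/2}$ when $H=o(np)$.

### 3.3 Exceptional directions

Average power cannot be replaced by minimum power, even far below the threshold.

**Proposition 3** *There is a model with $\log|\mathcal F|=O(n\log p)$ such that every test valid on $\mathcal F$ has power at most $\alpha+o(1)$ at some $(\mu,\Sigma)$ with $\Sigma\in\mathcal F$ and $\delta=p$.*

## 4 Applications

### 4.1 Sparse network models

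Fix $b>0$ and let $d\ge p$. Let $\mathcal S(d)$ consist of the matrices $\Sigma$ with eigenvalues in $[p^{-b},p^b]$ for which $\Sigma$ or $\Sigma^{-1}$ equals $S+AA^T$. Here $S$ is positive semidefinite, $A$ is $p\times p$, and the two have at most $d$ nonzero entries in total, at unknown positions. This class includes overlapping gene networks, sparse factor models and sparse graphical models.

**Corollary 1** *Every nonempty $\mathcal F\subset\mathcal S(d)$ contains a dictionary with $R=O(d\log p)$ uniformly over $\Sigma\in\mathcal F$. Hence $\mathcal F$ is adaptive if $d\log p=o\{(n^3p)^{1/2}\}$. It is also adaptive if its eigenvalues lie in $[1,\kappa]$ and $\kappa d\log p=o(np)$.*

In Remark 1 we have $d=2p$ and $(n^3p)^{1/2}\asymp p^{5/4}$, so the oracle power is attained. For eigenvalues in $[1,\kappa]$ with $\kappa$ fixed, an unknown graph may have average degree $o(n/\log p)$, provided that $\log p=o(n)$.

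### 4.2 Unknown order of the variables

Let $\mathcal P(\Sigma_0)$ be the set of matrices obtained from a known $\Sigma_0$ by permuting the variables. In the worst case over $\Sigma_0$, the transition occurs at $p\asymp n^3$, up to a factor $(\log p)^2$.

**Corollary 2** *Assume that the data are Gaussian.*

(i) *If $p(\log p)^2=o(n^3)$, then $\mathcal P(\Sigma_0)$ is adaptive for every $\Sigma_0$.*

(ii) *If $p/n^3\to\infty$, there are $\Sigma_0$ and $\delta$ for which the oracle power tends to one, while every test valid on $\mathcal P(\Sigma_0)$ has average power at most $\alpha+o(1)$ at some member of $\mathcal P(\Sigma_0)$.*

### 4.3 Confidence region for $\mu$

Let $\hat{\mathcal R}$ be the set of $\mu_0$ for which $\varphi_S$, applied to the $x_l-\mu_0$, accepts. By Proposition 2, $P(\mu\in\hat{\mathcal R})\ge1-\alpha$ whenever the population is symmetric about $\mu$.

Now assume Gaussian data and (A-iii), and let $\mu_0=\mu-(\delta/n)^{1/2}Cv$ with $v$ uniform on the unit sphere. By Theorem 2(ii), $\hat{\mathcal R}$ and the known-covariance confidence ellipsoid agree on whether to include $\mu_0$, with probability tending to one uniformly in $\delta$.

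## 5 Multi-sample problems

Let $X_i$, $i=1,\ldots,g$, be independent data matrices with $n_i$ observations from $N_p(\mu_i,\Sigma_i)$, and let $n=\min_in_i$. Consider $H_0:\sum_ib_i\mu_i=0$ for known nonzero $b_i$.

Like Ishii et al. (2019), we use the transformation of Bennett (1951). Take $n_i\times n$ matrices $O_i$ with orthonormal columns and $O_i1_n=(n/n_i)^{1/2}1_{n_i}$. The columns of

$$X=\sum_ib_i(n/n_i)^{1/2}X_iO_i$$

are i.i.d. Gaussian with mean $\sum_ib_i\mu_i$ and covariance matrix $\Sigma=\sum_ib_i^2(n/n_i)\Sigma_i$. Moreover $\bar x=\sum_ib_i\bar x_i$, so $\varphi_*$ is the oracle test for the complete data.

Given dictionaries $\mathcal B_i$, let $\mathcal B=\{\sum_ib_i^2(n/n_i)B_i:B_i\in\mathcal B_i\}$. The data processing inequality for the Kullback–Leibler divergence gives

$$R\le\sum_i\Big\{\log|\mathcal B_i|+n\min_{B\in\mathcal B_i}D(\Sigma_i,B)\Big\}.$$

The test $\varphi_S$ has level at most $\alpha$. If the right side is $o\{(n^3p)^{1/2}\}$, it also attains the oracle average power. The samples need not be balanced, and the populations may have different networks.

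## Appendix 1

This appendix collects known results and proves six lemmas. Put $u=n^{-1/2}1_n$ and $W=(Z^TZ-pI_n)/(np)^{1/2}$. TV denotes total variation distance.

### Known results

**(F1)** (Rudelson and Vershynin 2013, 2015.) Let $z$ be a vector of any length with i.i.d. entries as in (A-i). There are $c_0,c_1,c_2>0$, depending only on their distribution, with two properties. First, $E\exp(z^TAz-\mathrm{tr}A)\le\exp(c_1\|A\|_F^2)$ for symmetric $A$ with $\|A\|\le c_0$. This is the moment generating form of the Hanson–Wright inequality. Second, the projection of $z$ on any $r$-dimensional subspace has a density bounded by $c_2^r$.

**(F2)** (Bai and Yin 1988.) Under (A-i), the empirical spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$.

**(F3)** (de Jong 1987.) Let $A$ be nonrandom and symmetric with zero diagonal, and let $\varepsilon$ be a uniform sign vector. If $\|A\|/\|A\|_F\to0$, then $\varepsilon^TA\varepsilon/\|A\|_F$ converges in law to $N(0,2)$.

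**(F4)** (Chikuse 1990.) Let $U$ be uniform among $q\times r$ matrices with orthonormal columns, and let $A$ be positive definite. The column space of $A^{-1/2}U$ has density $(\det A)^{r/2}\det(V^TAV)^{-q/2}$ with respect to the uniform law. Here $V$ is any orthonormal basis of the subspace.

**(F5)** (Bai and Hsing 2005; Jiao et al. 2025, Theorem 1.) Take $p$ i.i.d. pairs whose likelihood ratio with respect to independence is a square-integrable kernel with singular values $1=\sigma_0\ge\sigma_1\ge\cdots$. Permute the first components uniformly at random. The likelihood ratio of the resulting two samples with respect to independence has second moment equal to the coefficient of $t^p$ in $\prod_{i\ge0}(1-t\sigma_i^2)^{-1}$.

**(F6)** (Davidson and Szarek 2001.) For $k\le p$, all singular values of a standard Gaussian $p\times k$ matrix lie within $k^{1/2}+t$ of $p^{1/2}$, with probability at least $1-2e^{-t^2/2}$.

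We also use a volume bound: any set of $n\times n$ orthogonal projections contains a $1/4$-net in operator norm with at most $9^{n^2}$ points.

### An exponential inequality

For positive-definite $\Theta$, let $\ell(\Theta;z)=z^T(\Theta-I)z-\log\det\Theta$.

**Lemma 1** *For $z$ as in (F1), there is $\eta>0$, depending only on the distribution of its entries, such that $E\exp\{-\eta\ell(\Theta;z)\}\le1$ for all $\Theta$.*

*Proof.* Let $\theta_i$ be the eigenvalues of $\Theta$, and let $y_i$ be the coordinates of $z$ in an eigenbasis. Split $\ell=\sum_i\{(\theta_i-1)y_i^2-\log\theta_i\}$ into $\ell_1$, the sum over $\theta_i\le\theta_0$, and the remainder $\ell_2$. For a sufficiently large constant $\theta_0>1$, the density bound in (F1) gives

$$Ee^{-\ell_2/4}\le\prod_{\theta_i>\theta_0}c_2\{4\pi/(\theta_i-1)\}^{1/2}\theta_i^{1/4}\le1.$$

On $(0,\theta_0]$ we have $\theta-1-\log\theta\ge(\theta-1)^2/(2\theta_0^2)$. For a sufficiently small constant $t\in(0,1/4]$, (F1) therefore gives

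$$Ee^{-t\ell_1}\le\exp\Big\{\Big(c_1t^2-\frac t{2\theta_0^2}\Big)\sum_{\theta_i\le\theta_0}(\theta_i-1)^2\Big\}\le1.$$

Jensen's inequality gives $Ee^{-t\ell_2}\le1$. The Cauchy–Schwarz inequality proves the claim with $\eta=t/2$. □

### Comparison with the oracle

Under (A-i), direct calculation gives $E\|W\|_F^2/n\to1$ and $E\sum_lW_{ll}^2=O(1)$. Let $w_i$ be the eigenvalues of $W$. By (F2), $n^{-1}\sum_iw_i^21(|w_i|\le3)\to1$ in mean. Hence, in probability,

$$n^{-1}\sum_iw_i^21(|w_i|>3)\to0,\qquad\|W\|_F^2/n\to1,\qquad\|W\|^2/n\to0. \tag{6}$$

Write $D_\varepsilon=\mathrm{diag}(\varepsilon)$. The fits $\hat B$, $\hat B_j$ and $\tilde B$ do not change when $X$ is replaced by $XD_\varepsilon$. All three choices of $N$ therefore satisfy

$$N(XD_\varepsilon)=D_\varepsilon N(X)D_\varepsilon. \tag{7}$$

**Lemma 2** *Assume (A-i), $H_0$ and (7). If $\sum_{l\ne j}(aN_{lj}-W_{lj})^2=o_P(n)$ for some nonrandom $a>0$, then the test (5) agrees with $\varphi_*$ with probability tending to one.*

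*Proof.* For an independent uniform sign vector $\varepsilon$,

$$E[\{T(aN,\varepsilon)-T(W,\varepsilon)\}^2\mid X]\le\frac2n\sum_{l\ne j}(aN_{lj}-W_{lj})^2=o_P(1).$$

Since $XD_\varepsilon$ has the law of $X$, (7) then gives $T(aN,1_n)-T(W,1_n)=o_P(1)$.

By (6), (F3) applies to the off-diagonal part of $W$. The conditional laws of $T(W,\varepsilon)$ and $T(aN,\varepsilon)$ thus converge in probability to $N(0,2)$. The proportion in (5) is consequently $1-\Phi\{T(W,1_n)/2^{1/2}\}+o_P(1)$. Finally,

$$T(W,1_n)=\frac{n\|\bar z\|^2-\mathrm{tr}(Z^TZ)/n}{p^{1/2}}=\frac{n\bar x^T\Sigma^{-1}\bar x-p}{p^{1/2}}+o_P(1),$$

where $\bar z=\sum_lz_l/n$. This variable has the law of $T(W,\varepsilon)$, so its limit is the continuous distribution $N(0,2)$. The two decisions therefore agree with probability tending to one. □

**Lemma 3** *Assume (A-i). Suppose that $aG+bI_n=W+W_1+W_2$ for some random $a>0$ and $b$, where $W_1$ and $W_2$ are symmetric, $\|W_1\|=o_P(1)$ and $\mathrm{rank}(W_2)=o_P(n)$. Then $\|s_0\psi(G)-W\|_F^2=o_P(n)$, where $s_0$ is the interquartile range of the semicircle law.*

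*Proof.* We may take $G=W+W_1+W_2$. By Weyl's inequalities, its spectral distribution has the same limit as that of $W$. Hence $m\to0$ and $s\to s_0$. The semicircle density is at most $1/\pi$, so $2s_0\ge\pi>3$.

Fix a compactly supported Lipschitz function $f$ with $f(x)=x$ on $[-3,3]$. Convergence of the spectral distribution gives $\|s_0\psi(G)-f(G)\|_F^2=o_P(n)$, and (6) gives $\|f(W)-W\|_F^2=o_P(n)$.

It remains to compare $f(G)$ and $f(W)$. Since $f$ is Lipschitz with compact support, there is a constant $c$ such that

$$|f(x)-f(y)|\le c\,|(x-\mathrm i)^{-1}-(y-\mathrm i)^{-1}|\quad\text{for all real }x,y.$$

If $(\gamma_i,h_i)$ and $(w_j,h_j')$ are the eigenpairs of $G$ and $W$, then

$$\|f(G)-f(W)\|_F^2=\sum_{i,j}|f(\gamma_i)-f(w_j)|^2(h_i^Th_j')^2.$$

The same identity holds for the resolvents. Adding $W_1$ changes the resolvent by at most $\|W_1\|$ in operator norm. Adding $W_2$ changes it by a matrix of norm at most 2 and rank at most $\mathrm{rank}(W_2)$. Therefore

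$$\|f(G)-f(W)\|_F\le c\{n^{1/2}\|W_1\|+2\,\mathrm{rank}(W_2)^{1/2}\}=o_P(n^{1/2}).\qquad\square$$

### The fit based on the column space

Let

$$\Theta_B=C^TB^{-1}C,\quad\Theta_B^\circ=\frac{\Theta_B}{(\det\Theta_B)^{1/p}},\quad K=Z^TZ,\quad Q=ZK^{-1/2},\quad M_B=Q^T\Theta_B^\circ Q.$$

Under $H_0$, $X^TB^{-1}X$ is a positive multiple of $K^{1/2}M_BK^{1/2}$, and $\tilde B$ minimizes $t_B=\log\det M_B$.

**Lemma 4** *For Gaussian data under $H_0$ and $p\ge2n$, we have $E\|\log M_{\tilde B}\|_1\le c(R+n^2)/p$, where $c$ is an absolute constant.*

*Proof.* For a positive-definite $n\times n$ matrix $M$, define

$$S(M)=1+\sum_{r=1}^nE_{U_r}\det(U_r^TMU_r)^{-p/2},$$

where $U_r$ is uniform among $n\times r$ matrices with orthonormal columns. The matrix $QU_r$ is also uniform. The density in (F4) integrates to one, so $ES(M_B)=n+1$. Hence

$$E\max_B\log S(M_B)\le\log\{(n+1)|\mathcal B|\}. \tag{8}$$

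We next bound $S(M)$ from below. Put $\Lambda=\|\log M\|_1$ and $t=\log\det M$. Let $P_0$ be the projection on the negative eigenspace of $\log M$, with rank $r$, and write $U=U_r$. Apply (F4) with $q=n$ and $A=M$ to obtain

$$E_U\det(U^TMU)^{-p/2}=e^{-rt/2}E_U\det(U^TM^{-1}U)^{(p-n)/2}.$$

Jensen's inequality, applied in an eigenbasis of $U^TM^{-1}U$, gives

$$\log\det(U^TM^{-1}U)\ge-\mathrm{tr}(UU^T\log M).$$

By the net bound and rotation invariance, $\|UU^T-P_0\|\le1/4$ with probability at least $9^{-n^2}$. On that event the right side is at least $(\Lambda-t)/2-\Lambda/4$. Consequently,

$$\frac{p-n}8\Lambda\le\log S(M)+n^2\log9+\frac{p-n+2r}4\,t\le\log S(M)+n^2\log9+(pt/2)_+. \tag{9}$$

If $r=0$, then $t=\Lambda$ and $S(M)\ge1$, so (9) holds as well.

Let $B_0$ minimize $D(\Sigma,B)$. Concavity of $\log\det$ gives

$$E(pt_{B_0}/2)\le(np/2)\log\{\mathrm{tr}(\Theta^\circ_{B_0})/p\}\le nD(\Sigma,B_0).$$

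By (F4), $Ee^{-pt_{B_0}/2}=1$. Thus $E(pt_{B_0}/2)_+\le nD(\Sigma,B_0)+1$. Now apply (9) to $M_{\tilde B}$, and use $t_{\tilde B}\le t_{B_0}$ and (8). □

### A factor model with random loadings

Suppose that

$$2n\le k\le p,\qquad0<\rho\le1,\qquad\rho n/k\to0. \tag{10}$$

Let $A$, $F$ and $\Xi$ be independent matrices of sizes $p\times k$, $k\times n$ and $p\times n$. The entries of $A$ are i.i.d. $N(0,\rho/k)$, and those of $F$ and $\Xi$ are i.i.d. $N(0,1)$. Let $\bar P$ be the law of $X=AF+\Xi$.

Given $A$, the law of $X$ is $P_{0,I+AA^T}$. Given $F$, its rows are i.i.d. $N_n(0,\Gamma)$, where $\Gamma=I_n+(\rho/k)F^TF$. Put

$$\sigma^2=\frac2p+\frac{2\rho^2(k-n)}{k^2(1+\rho)^2}.$$

**Lemma 5** *Assume (10) and Gaussian data. Suppose that a mixture of the laws $P_{0,\Sigma}$ over a finite model $\mathcal F$ is at TV distance $o(1)$ from $\bar P$. Then every test valid on $\mathcal F$ satisfies*

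$$\min_{\Sigma\in\mathcal F}E_{\delta,\Sigma}(\varphi)\le\Phi\{\delta/(p\sigma)-z_\alpha\}+o(1).$$

*Proof.* Let $\tau=\delta/p$. The claim is trivial if $\tau/\sigma\to\infty$. Passing to subsequences, we may assume $\tau/\sigma\to h<\infty$. Then $n\tau^2\to0$ by (10).

*Step 1.* Let $g=(I_n+\tau uu^T)^{1/2}$. If $X$ has law $P_{0,\Sigma}$, then the law of $Xg$ is the mixture of $P_{\delta',\Sigma}$ over $\delta'\sim\tau\chi_p^2$.

By sufficiency, $\mathrm{TV}(P_{\delta,\Sigma},P_{\delta',\Sigma})$ is the distance between $(\zeta+\delta^{1/2})^2+\chi^2_{p-1}$ and the same variable with $\delta'$, where $\zeta\sim N(0,1)$. Shifting $\chi_{p-1}^2$ by $t$ costs $O(|t|/p^{1/2})$ in TV. Also,

$$E|\delta-\delta'|\le\tau(2p)^{1/2},\qquad E|\delta^{1/2}-\delta'^{1/2}|\le(2\tau)^{1/2}.$$

So $P_{\delta,\Sigma}$ is within $o(1)$ of the law of $Xg$, uniformly in $\Sigma$. It remains to bound the power for testing the law of $X$ against that of $Xg$, where $X\sim\bar P$.

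*Step 2.* Rotate $\mathbb R^n$ so that $u$ is the first basis vector, and write $F=[f,F_2]$. We have

$$g\Gamma g=I_n+\tau uu^T+(\rho/k)(Fg)^T(Fg).$$

The alternative thus multiplies $f$ by $(1+\tau)^{1/2}$ and adds $\tau$ to the first diagonal entry of the row covariance matrix.

Let $f_\parallel$ be the projection of the first column on the column space of $F_2$, and let $J=(F_2,f_\parallel)$. The orthogonal component has squared length $(1+t)\chi$. Here $\chi\sim\chi^2_{k-n+1}$ is independent of $J$, and $t$ equals $0$ under the null and $\tau$ under the alternative. The two laws of $J$ have Kullback–Leibler divergence $O(n\tau^2)$. At a cost of $o(1)$ in TV, we may therefore give $J$ its null law under both hypotheses.

Reveal $J$ to the statistician. It determines the covariance matrix of the last $n-1$ entries of a row of the data, and the coefficients for regressing the first entry on them. The residual variance is $v_0+t+(1+t)\rho\chi/k$. Here $v_0$ is the Schur complement for the first coordinate in $I_n+(\rho/k)[f_\parallel,F_2]^T[f_\parallel,F_2]$, so

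$$1\le v_0\le1+\rho\|f_\parallel\|^2/k=1+o_P(1).$$

Given $J$, the residual sum of squares $Y$ is sufficient, and

$$\log Y=\log\{v_0+t+(1+t)\rho\chi/k\}+\log\chi_p^2,$$

with independent summands.

*Step 3.* Fix any sequence $v_0\to1$, and let $\bar v=v_0+\rho(k-n+1)/k=1+\rho+o(1)$. Pass to a subsequence on which $2/(p\sigma^2)\to a\in[0,1]$. Centre the two summands at $\log\bar v$ and $\log p$, and divide them by $\sigma$.

By Taylor expansion, the first converges in law to $N(0,1-a)$ under the null and to $N(h,1-a)$ under the alternative. The second converges to $N(0,a)$. At least one of these limits is nondegenerate. For that summand, the density converges pointwise by Stirling's formula and a change of variables, so convergence holds in TV by Scheffé's lemma. The sum then converges in TV too, since translation is continuous in $L^1$.

The experiment is thus within $o(1)$ of testing $N(0,1)$ against $N(h,1)$ with an independent ancillary $J$. The Neyman–Pearson lemma completes the proof. □

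**Lemma 6** *Assume (10). The mixture hypothesis of Lemma 5 holds in the following cases.*

(i) *If $H\ge n^2$ and $np\rho/2\le(1-n^{-1/2})H$, it holds for a model of at most $e^H$ matrices $I_p+AA^T$, where each $A$ is $p\times k$ and $\|A\|^2\le5p\rho/k$.*

(ii) *If $n\rho\to0$, it holds for $\mathcal P(I_p+AA^T)$ with some fixed $A$.*

*Proof.* (i) The log-likelihood ratio of $X$ given $(A,F)$ with respect to $X$ given $F$ is

$$\iota(A)=\tfrac p2\log\det\Gamma+\tfrac12\{\mathrm{tr}(X\Gamma^{-1}X^T)-\|X-AF\|_F^2\}.$$

Under the joint law of $(A,F,X)$ and given $F$, the second term has mean zero and variance $p\,\mathrm{tr}(I_n-\Gamma^{-1})$. This follows by diagonalizing $\Gamma$. Both $\log\det\Gamma$ and $\mathrm{tr}(I_n-\Gamma^{-1})$ are at most $\mathrm{tr}(\Gamma-I_n)=n\rho\{1+O_P(1/n)\}$. Since $H\ge n^2$,

$$\iota(A)\le(1-n^{-1/2})H+O_P(H/n),\qquad\text{so}\qquad P\{\iota(A)>H-n\}\to0.$$

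Let $A_1,\ldots,A_\nu$ be i.i.d. copies of $A$, independent of $(F,X)$, with $\nu=\lfloor e^H\rfloor$. Split each $e^{\iota(A_i)}$ according to whether $\iota(A_i)\le H-n$. Bounding the first part by its variance and the second by its mean gives

$$E\Big|\nu^{-1}\sum_ie^{\iota(A_i)}-1\Big|\le(e^{H-n}/\nu)^{1/2}+2P\{\iota(A)>H-n\}\to0.$$

The left side bounds the expected TV distance between $\nu^{-1}\sum_iP_{0,I+A_iA_i^T}$ and $\bar P$. By (F6), the expected fraction of indices with $\|A_i\|^2>5p\rho/k$ also tends to zero. Choose a realization for which both quantities are $o(1)$, and discard those indices.

(ii) Given $F$, corresponding rows of $A$ and $X$ form $p$ i.i.d. Gaussian pairs. Let $r_j$ be their canonical correlations. In (F5),

$$\sum_{i\ge0}\sigma_i^2=\prod_j(1-r_j^2)^{-1}=\det\Gamma=1+o_P(1).$$

When $\det\Gamma<2$, the second moment in (F5) is at most

$$\prod_{i\ge1}(1-\sigma_i^2)^{-1}\le(2-\det\Gamma)^{-1}=1+o_P(1).$$

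For a uniform permutation matrix $\Pi$, the law of $(A,\Pi AF+\Xi)$ is therefore at TV distance $o(1)$ from the product of the law of $A$ and $\bar P$. This distance is the average over $A$ of the distance between $\bar P$ and the uniform mixture over $\mathcal P(I_p+AA^T)$. Some $A$ attains at most the average. □

## Appendix 2

### Proof of Proposition 1

(i) Let $L_B=Z^T(\Theta_B-I_p)Z-(\log\det\Theta_B)I_n$. We must bound $E\|L_{\hat B}\|_1$. The estimator $\hat B$ minimizes $\mathrm{tr}L_B$, and $E\,\mathrm{tr}L_B=2nD(\Sigma,B)$. Hence $E\,\mathrm{tr}L_{\hat B}\le2R$.

For any $n\times n$ orthogonal projection $P$,

$$\mathrm{tr}(PL_B)=\ell\{I_{np}+P\otimes(\Theta_B-I_p);\mathrm{vec}Z\}.$$

Let $\xi$ be the maximum of $-\mathrm{tr}(PL_B)$ over $B\in\mathcal B$ and over $P$ in a $1/4$-net of the projections. Lemma 1 and Jensen's inequality give

$$E\xi\le\eta^{-1}(\log|\mathcal B|+n^2\log9).$$

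Approximate the projection on the negative eigenspace of $L_B$ by a point of the net. This gives, for every $B$,

$$\tfrac12(\|L_B\|_1-\mathrm{tr}L_B)\le\xi+\tfrac14\|L_B\|_1.$$

Thus $\|L_{\hat B}\|_1\le4\xi+2\,\mathrm{tr}L_{\hat B}$, which proves (i).

(ii) Fix $j$, and write $\Omega=\Sigma^{-1}$, $\hat\Omega=\hat B_j^{-1}$ and $\hat\Theta=\Theta_{\hat B_j}$. We have $\Sigma\le\kappa I_p$ and $\hat\Omega+\Omega\le2I_p$. For $l\ne j$, integration over $x_j$ gives

$$\begin{aligned}E_{x_j}\{x_l^T(\hat\Omega-\Omega)x_j\}^2&\le2\kappa\,x_l^T(\hat\Omega-\Omega)(\hat\Omega+\Omega)^{-1}(\hat\Omega-\Omega)x_l\\&=2\kappa\,z_l^T(\hat\Theta-I_p)^2(\hat\Theta+I_p)^{-1}z_l\\&\le4\kappa\|(\hat\Theta^{1/2}-I_p)z_l\|^2\\&=4\kappa\{\ell(\hat\Theta;z_l)-2\ell(\hat\Theta^{1/2};z_l)\}.\end{aligned}$$

By the definition of $\hat B_j$, $E\sum_{l\ne j}\ell(\hat\Theta;z_l)\le2R$. By Lemma 1,

$$E\max_B\Big\{-\sum_{l\ne j}\ell(\Theta_B^{1/2};z_l)\Big\}\le\eta^{-1}\log|\mathcal B|.$$

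Summing over $l$ and then over $j$ proves (ii). □

### Proof of Proposition 2

By (7), $T\{N(XD_\varepsilon),1_n\}=T\{N(X),\varepsilon\}$. For each $X$, the test therefore rejects at no more than $\alpha2^n$ of the $2^n$ samples $XD_\varepsilon$. These samples all have the same law, and taking expectations gives the result. □

### Proof of Theorem 1

First assume $H_0$. For $\varphi_W$, put $\epsilon=(R+n^2)/(n^3p)^{1/2}$, which tends to zero. Proposition 1(i) gives $\|L_{\hat B}\|_1/(np)^{1/2}=O_P(\epsilon n)$. Split $L_{\hat B}/(np)^{1/2}$ as $W_1+W_2$, where $W_1$ contains the eigenvalues of modulus at most $\epsilon^{1/2}$. Then $\mathrm{rank}(W_2)=O_P(\epsilon^{1/2}n)$, and Lemmas 3 and 2 apply.

For $\varphi_L$, Proposition 1(ii) gives

$$E\sum_{l\ne j}\{N_{lj}/(np)^{1/2}-W_{lj}\}^2\le c\kappa R/p=o(n),$$

and Lemma 2 applies. In both cases $P(\varphi\ne\varphi_*)\to0$ under $H_0$, and hence under contiguous alternatives.

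Now assume (A-ii), and let $a>0$ be the variance of the normal component. Consider the experiment with only this component as noise. Its likelihood ratio has second moment $E\exp(n\mu^T\Sigma^{-1}\mu'/a)$, where $\mu'$ is an independent copy of $\mu$. For the uniform unit vector $v$, we have $E\exp(y^Tv)\le\exp\{\|y\|^2/(2p)\}$.

The second moment is thus at most $\exp\{\delta^2/(2pa^2)\}$. For the Euclidean sphere in Remark 3, it is at most $\exp\{n^2\|\mu\|^4/(2pa^2\lambda_p^2)\}$. A bounded second moment implies contiguity, and adding the remaining independent noise preserves it.

Finally, $n\bar x^T\Sigma^{-1}\bar x=n\|\bar z\|^2+\delta+O_P(\delta^{1/2})$. The normal limit in the proof of Lemma 2 shows that $\varphi_*$ has power (2) under (A-i). □

### Proof of Theorem 2

(i) Put

$$\tau=\delta/p,\qquad\omega=(n/p)^{1/2}+R/(np),\qquad\epsilon=n^{-1/4}\min\{1,(\tau/\omega)^{1/2}\}.$$

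The assumptions give $\omega\to0$ and $n^{1/2}\tau/\omega\to\infty$. Hence $\epsilon\to0$, $n^{1/2}\epsilon\to\infty$ and $\epsilon\omega=o(\min\{\tau,1\})$.

*Step 1.* Under $P_{\delta,\Sigma}$, the vector $C^{-1}Xu$ is spherically symmetric and independent of $X(I_n-uu^T)$. Its squared length has the noncentral law $\chi^2_p(\delta)$.

Let $g_t=\exp(tuu^T/2)$. We may write $X=CZg_{t_1}$, where $Z$ is standard Gaussian and $e^{t_1}$ is the ratio of an independent $\chi_p^2(\delta)$ variable to $\|Zu\|^2$. With probability tending to one,

$$t_1=\log(1+\tau)+O_P(p^{-1/2})\ge\min\{\tau,1\}/2.$$

The fit $\tilde B$ is the same for $X$ and $CZ$. Let $G_t=g_tK^{1/2}M_{\tilde B}K^{1/2}g_t$. The test uses $N=\psi(G_{t_1})$. From now on $m$, $s$ and $\psi$ are those computed from $G_{t_1}$, and they are held fixed as $t$ varies. Since $X$ has a density and $\mathcal B$ is finite, $s>0$ almost surely.

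*Step 2.* By Lemma 4 and (F6), all but $n/8$ eigenvalues of $G_0$ lie within $O_P(p\omega)$ of $p$. The eigenvalues of $G_{t_1}$ interlace those of $G_0$, because they are the eigenvalues of the rank-one perturbation $G_0^{1/2}g_{t_1}^2G_0^{1/2}$. Thus $m/p\to1$ and $s/m=O_P(\omega)$. In particular, $t_0=\epsilon s/m\le t_1$ with probability tending to one.

Let $w_t=\sum_i(h_i^Tu)^2\delta_{\gamma_i}$, where $(\gamma_i,h_i)$ are the eigenpairs of $G_t$ and $\delta_\gamma$ is a point mass. The law of $G_0$ is invariant under orthogonal conjugation, since $\tilde B$ depends only on the column space of $Z$. Given its eigenvalues, the weights of $w_0$ are therefore distributed as $\zeta_i^2/\sum_j\zeta_j^2$, with i.i.d. standard normal $\zeta_i$.

Kolmogorov's maximal inequality and interlacing show that $w_0$ is within $O_P(n^{-1/2})$ of the empirical spectral distribution of $G_{t_1}$ in Kolmogorov distance. Hence

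$$\int f\,dw_0-n^{-1}\mathrm{tr}f(G_{t_1})=O_P(n^{-1/2}), \tag{11}$$

uniformly over all functions $f$ of total variation at most 4.

*Step 3.* Let $\zeta=m+\mathrm is/2$, $r_t=u^T(G_t-\zeta I_n)^{-1}u$ and

$$\beta(x)=\frac{(s/2)^2}{(x-m)^2+(s/2)^2},\qquad\text{so that}\quad\int\beta\,dw_t=\frac s2\,\mathrm{Im}\,r_t.$$

At least half of the eigenvalues of $G_{t_1}$ have $\beta\ge1/2$. By (11), $\int\beta\,dw_0\ge1/4-o_P(1)$, and so $|1/r_0|=O_P(s)$.

The Schur complement formula gives $1/r_t+\zeta=e^t(1/r_0+\zeta)$. Thus $|1/r_t-1/r_0|=O_P(\epsilon s)$ uniformly for $0\le t\le t_0$. Since $|r_t|\le2/s$, we obtain $s|r_t-r_0|=O_P(\epsilon)$. Outside $I=(m-2s,m+2s)$ we have $\beta\le1/17$. With probability tending to one,

$$\inf_{0\le t\le t_0}w_t(I)\ge\tfrac14-\tfrac1{17}-o_P(1)\ge\tfrac16. \tag{12}$$

*Step 4.* We have $dG_t/dt=(uu^TG_t+G_tuu^T)/2$. For smooth $f$, it follows that

$$\frac d{dt}\,u^Tf(G_t)u=\iint\frac{f(x)-f(y)}{x-y}\,\frac{x+y}2\,dw_t(x)\,dw_t(y).$$

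The integrand is nonnegative for increasing $f$, since $G_t$ is positive definite. Apply this to mollifications of $\psi$, integrate over $t$ and pass to the limit. By (12), with probability tending to one,

$$u^T\psi(G_{t_1})u-u^T\psi(G_0)u\ge\frac{m-2s}s\int_0^{t_0}w_t(I)^2\,dt\ge\frac\epsilon{40}.$$

Using (11) with $f=\psi$, we conclude that

$$T(N,1_n)=n^{1/2}(u^TNu-n^{-1}\mathrm{tr}N)\ge n^{1/2}\epsilon/40-O_P(1)\to\infty.$$

The sign-change distribution has second moment at most $2\|N\|_F^2/n\le8$. Chebyshev's inequality proves (i).

(ii) Assume $H_0$, and now let $\epsilon=(R+n^2)/(n^3p)^{1/2}\to0$. By Lemma 4, all but $O_P(\epsilon^{1/2}n)$ eigenvalues of $\log M_{\tilde B}$ have modulus at most $(\epsilon n/p)^{1/2}$. Also $\|K\|=O_P(p)$. Hence

$$(K^{1/2}M_{\tilde B}K^{1/2}-pI_n)/(np)^{1/2}$$

has the form required by Lemma 3. Lemma 2 and contiguity give $P_{\delta,\Sigma}(\varphi_S\ne\varphi_*)\to0$ when $\delta=O(p^{1/2})$.

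If $\delta/p^{1/2}\to\infty$, both tests reject with probability tending to one, by (i) and (2). Every sequence $\delta$ has a subsequence of one of these two kinds, which proves the uniform statement. □

### Proof of Theorem 3

Suppose that (4) holds. Take $\mathcal B=\mathcal F$, so that $R\le H$. Use $\varphi_L$ when $\kappa\le(p/n)^{1/2}$ and $\varphi_W$ otherwise. Theorem 1 applies along every sequence $\Sigma\in\mathcal F$ and $\delta=O(p^{1/2})$. Hence $\mathcal F$ is adaptive.

Conversely, let $\kappa_*=\min\{\kappa,(p/n)^{1/2}\}$. If (4) fails, then $H\ge cnp/\kappa_*$ along a subsequence, for some $c\in(0,1]$. On this subsequence take

$$\rho=c/(8\kappa_*),\qquad k=\lceil2p/\kappa_*^2\rceil.$$

For large $n$ we have $2n\le k\le p$ and $\rho n/k\le(n/p)^{1/2}$, so (10) holds. Also $H\ge n^2$ and $np\rho/2\le H/16$. Lemma 6(i) provides a model with at most $e^H$ members. Its eigenvalues lie in $[1,\kappa]$, because $5p\rho/k\le5\kappa_*/16\le\kappa-1$.

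Since $k\le3p/\kappa_*^2$,

$$\sigma^2\ge\frac2p+\frac{\rho^2}{4k}\ge\frac{2+c^2/768}p.$$

Take $\delta=p^{1/2}$. By Lemma 5, the smallest average power of every valid test stays below (2) by a positive constant. This model is not adaptive. □

### Proof of Theorem 4

If $H<n^2$, then $H^2/n^3=o(p)$. The Neyman–Pearson lemma gives the claim with $\mathcal F=\{I_p\}$.

Otherwise take $k=2n$ and $\rho=2(1-n^{-1/2})H/(np)$, which tends to zero. Then

$$p^2\sigma^2=(2p+2H^2/n^3)\{1+o(1)\}.$$

Lemmas 6(i) and 5 give the result. □

### Proof of Proposition 3

Let $v$ be uniform on the unit sphere of the first $n+1$ coordinates. Put

$$\Sigma_v=I_p-(1-p^{-2})vv^T,\qquad\mu_v=p^{-1}(\delta/n)^{1/2}v,$$

where $\delta=0$ or $\delta=p$. Only the first $n+1$ rows of $X$ are informative. Their mixture law is invariant under rotations from the left, so their Gram matrix is sufficient. It has the law of $V+p^{-2}yy^T$. Here $V$ is an $n\times n$ standard Wishart matrix with $n$ degrees of freedom, and $y\sim N_n((\delta/n)^{1/2}1_n,I_n)$ is independent of $V$.

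In a basis beginning with $y/\|y\|$, the Schur complement for the first coordinate of $V$ is a $\chi_1^2$ variable. It is independent of all entries other than the first diagonal one. Adding $p^{-2}yy^T$ shifts it by $p^{-2}\|y\|^2$, at a TV cost of at most $\|y\|/p$. Since $E\|y\|\le(n+p)^{1/2}$, the null and alternative mixtures are at TV distance $o(1)$.

Now round $v$ to a $p^{-3}$-net of the sphere with at most $(3p^3)^{n+1}$ points. The change in $\Sigma_v$ has rank at most two and relative size $O(1/p)$. The Kullback–Leibler divergence between the original and rounded samples is $O(n/p^2+\delta/p^6)=o(1)$. The rounded matrices form the required model. □

### Proofs of Corollaries 1 and 2

For Corollary 1, choose a representation $(S,A)$ of each member of $\mathcal F$. Then $\|S\|\le p^b$ and $\|A\|\le p^{b/2}$. Round all entries toward zero to multiples of $p^{-2b-4}$. Group the members by their rounded pairs and by whether $\Sigma$ or $\Sigma^{-1}$ is represented. There are $\exp\{O(d\log p)\}$ groups.

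Let $\mathcal B$ contain one member of each group. Within a group, the matrices $S+AA^T$ differ by $O(p^{-b-3})$ in operator norm. The eigenvalues of $B^{-1}\Sigma$ are therefore $1+O(p^{-3})$, and $nD(\Sigma,B)=o(1)$. Thus $R=O(d\log p)$, and Theorem 1 completes the proof.

For Corollary 2(i), take $\mathcal B=\mathcal P(\Sigma_0)$. Then $R\le p\log p$, and Theorem 1 applies.

For Corollary 2(ii), take $k=2n$ and $\rho=n^{-1}(n^3/p)^{1/4}$. Then $n\rho\to0$ and $p^2\sigma^2\ge p(p/n^3)^{1/2}/8$. We can therefore choose $\delta$ with $\delta/p^{1/2}\to\infty$ and $\delta/(p\sigma)\to0$. Lemmas 6(ii) and 5 give the result. □
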